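# A dichotomy for exact inference in recursive relational Bayesian networks with local parameters

Claude

*Autonomous unpublished manuscript*

A recursive relational Bayesian network built from *noisy-or* and *mean* can be compiled into a standard Bayesian network of polynomial size. We determine when it also admits exact inference in polynomial time. The formulas are fixed, and the input consists of a structure, evidence, and numerical parameters for the ground subformulas. Over any class of structures whose elements can be cloned, inference is either in polynomial time or #P-hard. The two cases are separated by a single forbidden pattern, whose presence is decidable over all finite structures and over all ordered structures. There is no restriction on arities, nesting, or repeated use of a relation. The tractable case includes networks of unbounded treewidth.

We also characterize the networks that turn ordered inputs of bounded treewidth (not counting the order) into ground networks of bounded treewidth. This criterion is decidable as well. Over time lines, whose elements cannot be cloned, bounded treewidth is undecidable, and so is tractability unless FP = #P.

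**Keywords:** relational Bayesian networks, exact inference, complexity dichotomy, combination functions, treewidth

## 1. Introduction

### 1.1. From small networks to fast inference

A recursive relational Bayesian network (RRBN) $\Phi$ assigns a probability formula to each random relation. Together with a finite structure $\mathcal D$ of predefined relations, it determines a distribution of the ground atoms. Jaeger [14] showed that the two combination functions *noisy-or* and *mean* suffice for many modelling tasks. He compiled every network that uses only these functions into a standard Bayesian network $DG^\Phi_{\mathcal D}$ of polynomial size. At the end of [14, section 4] he asked when the graph of this network guarantees inference in time polynomial in the domain size.

The graph is only a part of the answer. Consider the following model:

$$
\begin{aligned}
F_{\mathtt{calls}}(x,y)&\equiv 1/2,\\
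F_{\mathtt{active}}(x)&\equiv \textit{n-o}\{\!|\,\mathtt{calls}(x,y)\mid y\,|\!\},\\
F_{\mathtt{reached}}&\equiv \textit{mean}\{\!|\,\textit{n-o}\{\!|\,\mathtt{calls}(x,y)\,\mathtt{active}(y)\mid y\,|\!\}\mid x\,|\!\}.
\end{aligned}\tag{1}
$$

The last formula is the probability that a randomly chosen person has called an active person. On $n$ persons the ground network has treewidth $\Omega(n)$. Yet inference is easy, even if all ground subformulas have their own parameters. We can sum over the person chosen by *mean*, and for each choice the relevant network has bounded treewidth. If *mean* is replaced by *noisy-or*, the same problem becomes #P-hard.

Summing over choices is not always this simple. The choice made by one *mean* may force us to resolve a second one, and that a third. A general criterion has to say when this process ends.

### 1.2. Tractability criteria

Jaeger [13] and Cozman and Mauá [5] give complexity bounds for whole representation languages. Our concern is to classify the individual networks of one language.

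Classifications of this kind are known for probabilistic databases. Dalvi and Suciu proved dichotomies for unions of conjunctive queries over independent tuples [9], and for conjunctive queries without self-joins over blocks of mutually exclusive tuples [8]. Their independent and disjoint projections correspond to *noisy-or* and *mean*. In an RRBN these operations are nested freely, relations are shared and defined recursively, and every atom can be observed. Our results do not subsume [9], where the query itself is deterministic and cancellations can make it easier. We borrow the notion of an inversion from [7]. Its connection with the treewidth of lineage circuits is due to Jha and Suciu [15].

Obermeyer et al. [18] characterize the tractable plated factor graphs by a forbidden minor. There tractability coincides with bounded treewidth, under the exponential time hypothesis. Corollary 5.4 below is the counterpart of their criterion, and (1) shows that it is not the boundary of tractability for RRBNs.

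Preservation of bounded treewidth has been characterized for the output of a conjunctive query [12], and sufficient syntactic conditions are known for the grounding of logic programs [2]. For fixed logical queries on inputs of bounded treewidth, see [1].

Our algorithm combines three known devices: recursive conditioning [10], context-specific independence [4], and the two-term factorization of *noisy-or* [11]. The main work is to prove that they suffice whenever the problem is not #P-hard.

### 1.3. Results

We allow every ground subformula $F$ to be replaced by $\theta(1)F+\theta(0)(1-F)$, with *local parameters* $\theta$ that are part of the input. This follows the practice for probabilistic databases, and can be expressed with the numeric input relations of [16]. Our upper bounds hold in particular for the original parameters. Our lower bounds do not say that every fixed choice of parameters is hard.

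The main result is theorem 2.5. Over a class of structures whose elements can be cloned, inference is polynomial if no ground network contains an *obstruction*, and #P-hard otherwise. The two halves are proved in sections 3 and 4. Corollary 4.5 restates the result for ordinary RRBNs with fixed constants.

Section 5 treats the graph theoretic question of [14], both for these classes and for inputs of bounded treewidth. Section 6 shows that the criteria are decidable for the standard classes, and that there are no decidable criteria over time lines (for tractability, unless FP = #P).

## 2. Ground circuits and obstructions

Let $R$ and $S$ be finite sets of probabilistic and predefined relation symbols. A *probability formula* has one of four forms:

- a rational constant in $[0,1]$;
- an indicator $\mathtt r(\boldsymbol v)$ with $\mathtt r\in R$;
- a convex combination $F_1F_2+(1-F_1)F_3$;
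- a combination $\mathit{comb}\{\!|F_1,\dots,F_j\mid \boldsymbol w;\chi|\!\}$.

In the last case $\chi$ is a quantifier-free $S$-formula with equality, omitted if it is a tautology. The function $\mathit{comb}$ is applied to the multiset of values of $F_1,\dots,F_j$ at all $\boldsymbol w$ that satisfy $\chi$. Throughout, $\mathit{comb}$ is either *mean* or *noisy-or*, where $\textit{n-o}\{\!|q_1,\dots,q_m|\!\}=1-\prod(1-q_i)$. Both are $0$ on the empty multiset. Bound variables are assumed to be renamed apart.

An RRBN $\Phi$ has one formula $F_{\mathtt r}(\boldsymbol v)$ for each $\mathtt r\in R$. Let $\mathcal D$ be an $S$-structure with finite domain $D$. If the dependencies among the ground atoms are acyclic, then the values $F_{\mathtt r}(\boldsymbol d)$, read as conditional probabilities, define a distribution $P^\Phi_{\mathcal D}$. We call $\Phi$ *total* on a class $\mathcal K$ if this holds for all $\mathcal D\in\mathcal K$.

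**Definition 2.1.** Let $o$ be an occurrence of a subformula in $F_{\mathtt r}(\boldsymbol v)$. Its *scope* consists of $\boldsymbol v$ and the variables bound by the combinations that properly contain $o$. A node of the *ground circuit* $C_{\mathcal D}$ is a pair $(o,\boldsymbol d)$, where $\boldsymbol d$ is an assignment to the scope that satisfies the constraints of these combinations.

The *arguments* of $(o,\boldsymbol d)$ are the nodes $(o',\boldsymbol d')$ for which $o'$ is an immediate subformula of $o$ and $\boldsymbol d'$ extends $\boldsymbol d$. This makes the nodes a forest, whose roots we identify with the ground atoms. A *tree edge* leads from each argument to the node whose argument it is. A *wire* leads from each atom to every indicator node that denotes it.

The *label* $\lambda(v)\subseteq D$ of $v=(o,\boldsymbol d)$ is the range of $\boldsymbol d$.

A node lies *below* $v$ if it belongs to the subtree of the forest rooted at $v$, including $v$ itself. *Above* is the converse relation. Walks, connectedness and treewidth always ignore edge directions. For a nonempty set or a walk $K$ we put
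$$Z(K)=\bigcap_{v\in K}\lambda(v).$$

Labels grow downward in the forest, and only the arguments of a combination node can have a larger label than that node. The label of an atom is contained in the labels of the indicators wired to it. In particular, adjacent nodes have comparable labels.

Let $k\ge1$ bound the sizes of all scopes, and let $c$ be the number of subformula occurrences in $\Phi$. For $N\subseteq D$, at most
$$\gamma(|N|):=c\,(|N|+1)^k$$
nodes have their label contained in $N$.

Constraints are quantifier-free. An embedding $f:\mathcal D\to\mathcal D'$ therefore maps $C_{\mathcal D}$ into $C_{\mathcal D'}$, and the nodes above $f(v)$ are the images of the nodes above $v$.

**Definition 2.2.** *Local parameters* are functions $\theta_v:\{0,1\}\to[0,1]\cap\mathbb Q$, one for each node. They define Boolean random variables $X_v$. First $v$ computes a bit $b$:

- a noisy-or node takes the disjunction of its arguments;
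- a mean node takes a uniformly chosen argument, or $0$ if it has none;
- a convex node takes its second argument if the first is $1$, and its third otherwise;
- an indicator copies its atom, and a constant $q$ tosses a coin of bias $q$.

Then $X_v=1$ with probability $\theta_v(b)$. All random choices are independent.

The problem $\mathrm{Inf}(\Phi,\mathcal K)$ has as input a structure $\mathcal D\in\mathcal K$, local parameters, and an instantiation of some ground atoms. It asks for the probability of this instantiation.

For $\theta_v(b)=b$ the atoms have distribution $P^\Phi_{\mathcal D}$, because all three operations are multilinear [14, section 4]. General parameters perform the replacement described in section 1.3. Conditional queries are equivalent to $\mathrm{Inf}$, by taking quotients and by the chain rule. Hardness always refers to polynomial-time Turing reductions.

**Definition 2.3.** A class $\mathcal K$ is *clonable* if for every $\mathcal D\in\mathcal K$ and $m\geq1$ it contains a structure $\mathcal D[m]$ on $D\times\{0,\dots,m-1\}$ such that every map $a\mapsto(a,i_a)$ is an embedding of $\mathcal D$. We call these maps *sections*, and $i_a$ the *index* of $a$. For fixed $\mathcal D$, the structure $\mathcal D[m]$ must be computable in time polynomial in $m$.

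The class of all finite $S$-structures is clonable: let each relation consist of the images of its tuples under all sections. So is the class $\mathcal O$ of structures in which a symbol ${<}\in S$ is a linear order. Here we order $\mathcal D[m]$ lexicographically and treat the other relations as before. In both cases one may also require that certain unary relations partition the domain into sorts.

Mean nodes and convex nodes depend on only one of several possible arguments at a time. A *selector* is a convex node, or a mean node with at least one argument. Its *alternatives* are the second and third arguments in the first case, and all arguments in the second. A walk *uses* an alternative if one of its nodes lies below it.

**Definition 2.4.** An *obstruction* in $C_{\mathcal D}$ consists of a set $N\subseteq D$ and a walk $W=v_0,\dots,v_p$ such that

- **(O1)** no label on $W$ is contained in $N$, but $\lambda(v_0)\cap\lambda(v_p)\subseteq N$;
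- **(O2)** if $\mu$ is a selector with $\lambda(\mu)\subseteq N$, then $W$ uses at most one alternative of $\mu$, and the label of this alternative is contained in $N$.

The elements of $N$ should be thought of as constants, and the others as elements that can be multiplied. By (O1), the walk then produces many independent connections. By (O2), the choices made at the constant nodes can keep all these connections relevant at once.

**Theorem 2.5.** Let $\Phi$ be an RRBN with *noisy-or* and *mean* that is total on a clonable class $\mathcal K$.

(i) If no $C_{\mathcal D}$ with $\mathcal D\in\mathcal K$ contains an obstruction, then $\mathrm{Inf}(\Phi,\mathcal K)$ can be solved in polynomial time.

(ii) Otherwise $\mathrm{Inf}(\Phi,\mathcal K)$ is #P-hard. Under the counting exponential time hypothesis #ETH, it cannot be solved in time $2^{o(|D|)}$ times a polynomial in the input length.

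**Example 2.6.** Network (1) has no obstruction. By (O2), every node of $W$ below $\mathtt{reached}$ would have $x\in N$. Assign to each node of $W$ the first of its coordinates that is not in $N$. This element does not change along any edge of $W$, contrary to (O1).

With *noisy-or* in place of *mean*, there is an obstruction with $N=\emptyset$. It leads from $\mathtt{active}(a)$ through $\mathtt{calls}(a,b)$ to $\mathtt{active}(b)$.

A *mean* can also cause hardness. For $F_{\mathtt t}(x)\equiv\textit{mean}\{\!|\mathtt u(y)\mid y|\!\}$, the walk from $\mathtt t(a)$ to $\mathtt u(b)$ is an obstruction with $N=\emptyset$.

Some freedom in the parameters is needed if the criterion is to be decidable. Take a network whose inference problem is #P-hard with fixed parameters. Multiply all its formulas by the indicator of a first-order sentence about a separate sort [14, section 3.1.2]. The result is hard if the sentence has a finite model and trivial otherwise, and finite satisfiability is undecidable.

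## 3. Hardness

We first use an obstruction to draw arbitrary bipartite graphs in a ground circuit. We then count perfect matchings with such drawings.

**Definition 3.1.** Let $H$ be a bipartite graph without isolated vertices, with a left and a right side. Consider a subgraph of $C_{\mathcal D}$ that is a subdivision of $H$. Its *sources* and *sinks* are its nodes without an incoming, respectively outgoing, edge in the subgraph. A node of $C_{\mathcal D}$ is *upper* if it lies properly above a sink. The subgraph is a *layout* of $H$ if

1. the paths representing the edges, read from left to right, all have the same sequence of subformula occurrences and edge directions;
2. every vertex of $H$ is represented by an atom that is a source, or by a combination node that is a sink;
3. no upper node belongs to the subgraph, and no upper selector has sinks below two different alternatives.

**Lemma 3.2.** Under the hypothesis of theorem 2.5(ii), one can compute from $H$ in polynomial time a structure in $\mathcal K$ with $O(|E(H)|)$ elements, together with a layout of $H$.

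*Proof.* Fix an obstruction $(N,W)$ in $C_{\mathcal D}$. The nodes whose labels are not contained in $N$ form disjoint complete subtrees of the forest, which we call *blocks*. For a block $B$ with root $u$, put $P(B)=\lambda(u)\setminus N$. This set is nonempty and is contained in every label in $B$.

The walk $W$ changes blocks only along wires, and its first and last blocks have disjoint sets $P$. Among the blocks met by $W$, choose a shortest sequence $B_0,\dots,B_q$ in which consecutive blocks are joined by a wire and $P(B_0)\cap P(B_q)=\emptyset$. Then $q\ge1$ and the blocks are distinct. For $0<i<q$, the set $P(B_i)$ meets both $P(B_0)$ and $P(B_q)$.

Form a path $Q$ from these wires and the tree paths that connect them inside the inner blocks. If the first wire leaves $B_0$, then $Q$ starts at the root of $B_0$, which is an atom.

Otherwise the first wire enters $B_0$ at an indicator $\ell$. Its label includes $P(B_1)$, and hence an element of $P(B_q)$. In this case we extend $Q$ upward from $\ell$ to the first node whose label is contained in $N\cup P(B_0)$. That node has an argument with a larger label, so it is a combination node. We treat the end at $B_q$ in the same way.

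Clone $\mathcal D$ with index set $\{0\}\cup V(H)\cup E(H)$. For an edge $e$ with left end $x$ and right end $y$, define a section by
$$
\iota_e(a)=\begin{cases}(a,0)&a\in N,\\ (a,x)&a\in P(B_0),\\ (a,y)&a\in P(B_q),\\ (a,e)&\text{otherwise.}\end{cases}
$$
The first node of $\iota_e(Q)$ depends only on $x$ and determines $x$. The same holds for the last node and $y$. Every inner node carries either the index $e$ or both indices $x$ and $y$, so it determines $e$. Copies of different nodes of $Q$ are different. Hence the paths $\iota_e(Q)$ form a subdivision of $H$ with properties 1 and 2.

For property 3, consider the blocks of the clone with respect to $N\times\{0\}$. Each copy of an inner block that occurs belongs to one edge, and each copy of an end block belongs to one vertex. So within any block the subdivision forms a subtree, and only the top node of this subtree can be a sink. It follows that upper nodes are not in the subdivision, and that an upper node inside a block has only one sink below it.

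Any other upper selector is the copy with index $0$ of a selector $\mu$ with $\lambda(\mu)\subseteq N$. Suppose one of its alternatives has a sink below it. Then this alternative is a copy of an alternative of $\mu$ that has some $B_i$ below it, and is therefore used by $W$. By (O2) there is only one such alternative of $\mu$, and all $\iota_e$ agree on it. $\square$

**Lemma 3.3.** Let $\Phi$ be total on any class $\mathcal K$ in which layouts can be computed as in lemma 3.2. Then the conclusions of theorem 2.5(ii) hold. The reduction needs only parameters that are multiples of $1/M$, where $M$ may be any even integer with $M\geq|C_{\mathcal D}|+2$.

*Proof.* Counting perfect matchings in bipartite graphs is #P-hard [20]. Under #ETH it has no algorithm of running time $2^{o(n)}$ on bipartite graphs with $n$ vertices and $O(n)$ edges [6, theorem 1.1].

A vertex can be split into two vertices that share out its edges and have a new common neighbour of degree two. This preserves bipartiteness and the number of perfect matchings. So, with a linear increase in size, we may assume that the input $G$ has degrees between $1$ and $3$, and $h$ vertices on each side.

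Let $H$ arise from $G$ by replacing each edge by a path of length three, and take a layout of $H$. The edges of $G$ are then represented by paths of one common pattern.

*Step 1: setting the parameters.* A node that is not an atom has only one outgoing edge. By property 3, an argument of a layout node therefore either feeds it along a layout edge, or is neither in the layout nor upper. Likewise, an argument of an upper node is a sink, an upper node, or neither in the layout nor upper.

Arguments that are neither in the layout nor upper can be made constants or independent coins. Any argument can also be negated on its way to the next node, by replacing its $\theta$ by $1-\theta$. Below, the value of a node means its value before such a negation.

Make each source an independent coin. Set every other layout node so that it has positive probability of being $1$ if and only if one of its layout inputs is $1$:

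- At a combination node, set the other arguments to $0$. If it is a mean of $m$ arguments, also put $\theta(0)=0$ and $\theta(1)=m/M$. Its behaviour then no longer depends on $m$.
- An indicator, or a convex node with one layout input, copies that input.
- At a convex node with layout inputs 2 and 3, make argument 1 a fair coin. With inputs 1 and 3, set argument 2 to $1$. With inputs 1 and 2, negate argument 1 and set argument 3 to $1$.

Call an argument of an upper node *relevant* if it is a sink or is upper. We make each upper node equal to $1$ with a known positive probability if all its relevant arguments are $1$, and equal to $0$ otherwise. At a noisy-or node this is done by De Morgan's law. A mean node has only one relevant argument, and we set the others to $0$. At a convex node the relevant arguments are among $\{1,2\}$ or among $\{1,3\}$, and their conjunction is obtained with constants and a negation.

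As evidence, instantiate to *true* every atom that is a sink or is upper. The probability of this evidence is a known positive multiple of the probability $p^*$ that all sinks are $1$.

*Step 2: clauses.* Every source is an atom. So the node after it on a directed path to a sink is an indicator, and is not itself the sink. We can let this indicator copy or negate the source. Each sink thus receives a clause of literals, with signs of our choice. Given the sources, the sinks are independent, and a sink has positive probability of being $1$ exactly when its clause is satisfied.

Sources and sinks alternate on the path of an edge $e$ of $G$. The path has at least one inner source, because it passes through two further vertices of $H$. Let $s^e_1,\dots,s^e_t$ be its inner sources from left to right. Give the sink between $s^e_i$ and $s^e_{i+1}$ the clause $s^e_i\vee\neg s^e_{i+1}$.

For an end $u$ of $e$, let $s^e_u$ be the inner source nearest to $u$. If $u$ is a sink, give it the clause $\bigvee_{e\ni u}s^e_u$. If $u$ is a source with value $x_u$, give the sink between $u$ and $s^e_u$ the clause $x_u\vee\neg s^e_u$.

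*Step 3: interpolation.* A coin of bias $p$ has odds $p/(1-p)$. Give all $s_1^e$ the same odds $z$, and the other inner sources odds $1$. Give the vertices of $G$ that are sources odds depending only on their side and degree.

After division by the product of the numbers $1-p$, the probability $p^*$ is a polynomial in at most seven odds, of degree at most $|C_{\mathcal D}|$. We recover it by interpolation from the biases $1/M,\dots,(|C_{\mathcal D}|+1)/M$. We may then substitute negative odds.

Let $u$ be a source of degree $d$ in $G$, with odds $z_u$. Let $w(x_u,s^e_u)$ be the probability that the sink next to it on $e$ is $1$. Among the four values of $w$, only $w(0,1)$ vanishes. Summation over $x_u$ gives
$$\prod_{e\ni u}w(0,s_u^e)+z_u\prod_{e\ni u}w(1,s_u^e).$$
Put $z_u=-(w(0,0)/w(1,0))^d$. This factor is then zero if all $s^e_u$ are $0$. If exactly one of them is $1$, it has a nonzero value that does not depend on which one. The factor of a vertex that is a sink has the same two properties.

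Now consider a nonzero term in the coefficient of $z^h$. Exactly $h$ edges have $s^e_1=1$. On every edge $s^e_1\ge\dots\ge s^e_t$, and every vertex $u$ has an edge with $s^e_u=1$. Hence these $h$ edges form a perfect matching. All inner sources are $1$ on its edges and $0$ on the other edges.

Conversely, every perfect matching gives such a term. By property 1, all these terms have the same computable nonzero value. Dividing by it gives the number of perfect matchings of $G$. The reduction makes polynomially many queries, on a structure with $O(h)$ elements. $\square$

This proves theorem 2.5(ii).

## 4. Inference

### 4.1. The algorithm

Let $\varphi_v$ be the conditional probability table of $X_v$. Write $\theta_v(x\mid b)$ for the probability that $X_v=x$ when $v$ has computed $b$. For a noisy-or node,
$$\varphi_v=\theta_v(x_v\mid1)+\bigl(\theta_v(x_v\mid0)-\theta_v(x_v\mid1)\bigr)\prod_{u}(1-x_u),\tag{2}$$
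where $u$ ranges over the arguments. For a selector,
$$\varphi_\mu=\sum_u \pi_u\,\theta_\mu(x_\mu\mid x_u),\tag{3}$$
where $u$ ranges over the alternatives. For a mean of $m$ arguments, $\pi_u=1/m$. For a convex node, $\pi_u$ is the value of the first argument or its complement.

A set of nodes is *downward closed* if it contains the arguments of all its nodes. A *task* consists of

- a downward closed set $K$;
- values for the atoms outside $K$ that are wired into $K$;
- a weight $h_u:\{0,1\}\to\mathbb Q$ for each $u\in K$ that is not an argument of a node in $K$.

The value of the task is
$$\sum_{x\in\{0,1\}^K}\ \prod_{v\in K}\varphi_v\prod_u h_u(x_u).$$
Inference is a task on all of $C_{\mathcal D}$, with the evidence as weights. The value of a task is the product of the values of its connected components. We evaluate each component of $C_{\mathcal D}$ by the algorithm in table 1, starting with $N=\emptyset$.

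**Table 1.** Algorithm *evaluate*$(K,N)$, for a task on a connected set $K$.

```
1. Add Z(K) to N.
2. Go from the top down through the selectors in K whose labels are
   contained in N, skipping those already deleted. At each, branch over
   the terms of (3), and delete the subtrees of the alternatives not chosen.
3. Branch over the values of the remaining nodes of K whose labels are
   contained in N. At each noisy-or node among them, also branch over
   the two terms of (2). Remove these nodes from K.
4. Add the labels of the chosen alternatives to N, and call
   evaluate(K', N) for each component K' of what remains.
5. Multiply the results and the constant factors from step 3,
   and sum over all branches.
```

The variables of a subtree deleted in step 2 carry no weights and occur in no factor outside it. Summing them out therefore gives $1$. In step 3, the factor of each removed node becomes a constant times a product of weights on its remaining arguments. What remains is downward closed, so it is again a task. The algorithm is thus correct whenever it terminates.

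Suppose that the recursion depth is bounded in terms of $\Phi$. A call enlarges $N$ by at most $k+k\gamma(|N|+k)$ elements, so $|N|$ stays bounded as well. Each call then has polynomially many branches and components. The result is a bounded-depth expression of polynomial size in the parameters, and can be evaluated in polynomial time.

It remains to bound the depth when there is no obstruction.

### 4.2. Deep walks

For a walk $W$ and $X\subseteq D$, define
$$c_W(X)=X\cup\bigcup\{\lambda(u)\mid u\text{ is an alternative, used by }W,\text{ of a selector }\mu\text{ with }\lambda(\mu)\subseteq X\}.$$
This imitates step 4 of the algorithm. The operator is monotone, and $c_{W'}(X)\subseteq c_W(X)$ for every contiguous subwalk $W'$.

**Definition 4.1.** A walk $W$ is *$\ell$-deep* if none of its labels is contained in $c_W^\ell(Z(W))$. It is *tidy* if for every selector $\mu$

- **(T1)** $W$ visits $\mu$ between any two of its nodes that lie below different alternatives of $\mu$;
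- **(T2)** $W$ uses at most $k+1$ alternatives of $\mu$.

Subwalks of tidy walks are tidy. Put $\beta(0)=k$ and $\beta(\ell+1)=\beta(\ell)+k(k+1)\gamma(\beta(\ell))$. By (T2),
$$|c_W^\ell(X)|\le\beta(\ell)\qquad\text{if }W\text{ is tidy and }|X|\le k.\tag{4}$$

**Lemma 4.2.** Let $K$ be connected and downward closed. Suppose that every selector outside $K$ has nodes of $K$ below at most one alternative. Then $K$ contains a tidy walk $W$ with $Z(W)=Z(K)$.

*Proof.* Extend the tree edges inside $K$ to a spanning tree $T$ of $K$. Choose a node $v\in K$, and for each $a\in\lambda(v)\setminus Z(K)$ a node whose label omits $a$. The smallest subtree $T'$ of $T$ containing these nodes has at most $k+1$ leaves, so its degrees are at most $k+1$. Let $W$ be a walk in $T'$ that visits all its nodes. Then $Z(W)=Z(K)$.

Suppose two nodes of $W$ lie below different alternatives of $\mu$. Then $\mu\in K$, and the path between them in $T'$ passes through $\mu$ and both alternatives. This gives (T1) and (T2). $\square$

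Define
$$L_k=0,\qquad L_s=(\beta(L_{s+1})+1)^{k+2}\quad(0\le s<k),\qquad L=L_0.$$
These numbers decrease with $s$ and are computable from $\Phi$.

A deep walk need not be an obstruction, since further applications of $c_W$ might still cover one of its labels. The next lemma shows that this cannot go on indefinitely. A long chain of choices contains another deep walk with more common elements.

**Lemma 4.3.** Let $\mathcal K$ be clonable and $\mathcal D\in\mathcal K$. If $C_{\mathcal D}$ contains an $L$-deep tidy walk, then some $C_{\mathcal D[m]}$ contains an obstruction with $|N|\le\beta(L)$.

*Proof.* Consider the tidy walks $W$ in $C_{\mathcal D}$ that are $L_{|Z(W)|}$-deep. The given walk is one of them. Choose one for which $s=|Z(W)|$ is largest, and among these a shortest one, $W=v_0,\dots,v_p$. Put $Z=Z(W)$. Since no label on $W$ is contained in $Z$, we have $s<k$.

Every proper subwalk has more than $s$ common elements, since otherwise it would be a shorter $L_s$-deep walk with the same common set. By the maximality of $s$,
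$$\text{no proper subwalk of }W\text{ is }L_{s+1}\text{-deep.}\tag{5}$$

The *height* of an element $a$ is the least $j$ with $a\in c_W^j(Z)$, or $\infty$ if there is none. A *run* is an element $a$ together with a maximal interval of positions $i$ such that $a\in\lambda(v_i)$. The height of a run is that of its element.

The *frozen* runs are generated by two rules.

- The runs of the elements of $Z$ are frozen.
- Let $v_i$ lie below an alternative $u$ of a selector $\mu$. If the runs at position $i$ of all elements of $\lambda(\mu)$ are frozen, then so are those of all elements of $\lambda(u)$.

All frozen runs have finite height.

*Claim: every frozen run has height at most $L_s$.*

Suppose not, and trace back the derivation of a higher run. At each step, pass to a run of maximal height among the premises. This ends at a run of $Z$ or at a rule with $\lambda(\mu)=\emptyset$.

In forward order we obtain a sequence of runs in which consecutive runs share a position. The heights start at $0$ or $1$, increase by at most one in each step, and end above $L_s$.

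For every integer interval $I=[\alpha,\alpha']\subseteq[1,L_s]$, this sequence has a contiguous part that starts at height $\alpha$, ends at height $\alpha'$, and has all its heights in $I$. Indeed, end the part at the first run of height at least $\alpha'$, and start it at the last run up to that point of height at most $\alpha$. The same construction can be repeated inside this part for any subinterval of $I$. The positions covered by the runs of such a part form a subwalk of $W$.

Put $b=\beta(L_{s+1})\ge k$. We choose intervals $I_0\supseteq\dots\supseteq I_{k+1}$, with nested parts and corresponding subwalks $W_0\supseteq\dots\supseteq W_{k+1}$, such that

- $I_0\subseteq[1,L_s]$ avoids the heights of the elements of $\lambda(v_0)$;
- $I_{j+1}$ avoids the heights of the elements of $c_W^{L_{s+1}}(Z(W_j))$.

By (4), each of these $k+2$ choices has to avoid at most $b$ numbers. Deleting $b$ numbers from an interval of $(b+1)^{t+1}$ integers leaves an interval of at least $(b+1)^t$ integers. Since $L_s=(b+1)^{k+2}$, all the choices are possible.

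The sets $Z(W_j)$ increase with $j$ and have at most $k$ elements. Hence $Z(W_j)=Z(W_{j+1})$ for some $j$. Every label on $W_{j+1}$ contains an element whose height is in $I_{j+1}$, and such an element is not in $c_W^{L_{s+1}}(Z(W_{j+1}))$. So $W_{j+1}$ is $L_{s+1}$-deep. By the choice of $I_0$, it omits position $0$. This contradicts (5) and proves the claim.

Now give all frozen runs the index $0$, and every other run a positive index of its own. Lift each $v_i$ to a node $v_i'$ of a clone of $\mathcal D$, using the indices of the runs at position $i$. Consecutive nodes can be lifted by a single section, so the $v_i'$ form a walk $W'$. Put
$$N=\{(a,0)\mid a\text{ has a frozen run}\}.$$
The claim and (4) give $|N|\le\beta(L)$.

Since $W$ is $L_s$-deep, each of its labels contains an element of height above $L_s$. The run of that element is not frozen, so no label on $W'$ is contained in $N$. An element common to $v_0'$ and $v_p'$ but outside $N$ would come from an unfrozen run that covers all positions. Such a run belongs to an element of $Z$, and is therefore frozen. This proves (O1).

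For (O2), let $v_i'$ lie below an alternative $u'$ of a selector $\mu'$ with $\lambda(\mu')\subseteq N$. These are lifts of nodes $u,\mu$ above $v_i$. The runs of $\lambda(\mu)$ at position $i$ are frozen, and hence so are those of $\lambda(u)$. Thus $\lambda(u')\subseteq N$, and $u'$ is the copy of $u$ with index $0$.

If $W'$ used two alternatives of $\mu'$, then $W$ would therefore use two alternatives of $\mu$. By (T1) it would visit $\mu$. But all elements of $\lambda(\mu)$ have height at most $L_s$, and $W$ is $L_s$-deep. This proves (O2). $\square$

### 4.3. The recursion depth

**Lemma 4.4.** Under the hypothesis of theorem 2.5(i), the recursion of *evaluate* never reaches depth $(k+1)(L+1)$.

*Proof.* Suppose that it does, along a branch with node sets $K_0\supseteq K_1\supseteq\cdots$. Let $N_i$ be the value of $N$ after step 1 of the call on $K_i$. Then $Z(K_i)\subseteq N_i$, and no label in $K_{i+1}$ is contained in $N_i$.

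The sets $Z(K_i)$ increase and have at most $k$ elements. So $Z(K_j)=Z(K_{j+L+1})$ for some $j$. Put $K=K_{j+L+1}$.

Let $\mu\notin K$ be a selector above a node of $K$. Then $\mu\in K_i\setminus K_{i+1}$ for some $i\le j+L$. It was not deleted in step 2, because a node below it survives. It was not split off in step 4, because tree edges would connect it to that node. Hence the algorithm chose an alternative of $\mu$ in call $i$. Only this alternative has nodes of $K$ below it, and its label is contained in $N_{i+1}$.

Lemma 4.2 now gives a tidy walk $W$ in $K$ with $Z(W)=Z(K)\subseteq N_j$. Let $l<j+L$. A selector above a node of $K$ whose label is contained in $N_l$ has been removed by call $l$. Thus $c_W(N_l)\subseteq N_{l+1}$, and consequently
$$c_W^L(Z(W))\subseteq N_{j+L}.$$
No label in $K$ is contained in $N_{j+L}$, so $W$ is $L$-deep. Lemma 4.3 yields an obstruction, a contradiction. $\square$

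This completes the proof of theorem 2.5.

Local parameters can be stored in predefined relations, without any extension of the syntax of [14]. For each occurrence $o$ with scope $\boldsymbol v$ and each $b\in\{0,1\}$, introduce a predefined relation $p_{o,b}$, and put
$$\Theta_{o,b}\equiv\textit{mean}\{\!|\,\textit{n-o}\{\!|1\mid\emptyset;\,p_{o,b}(\boldsymbol v,\boldsymbol w)|\!\}\mid\boldsymbol w\,|\!\},\qquad|\boldsymbol w|=k+1.$$
Let $\Phi^+$ arise from $\Phi$ by replacing, from the inside out, the subformula $F$ at each occurrence $o$ by $F\Theta_{o,1}+(1-F)\Theta_{o,0}$.

**Corollary 4.5.** Let $\Phi$ and $\mathcal K$ be as in theorem 2.5. Ordinary inference for $\Phi^+$, with its fixed constants and over all expansions of structures in $\mathcal K$, is in polynomial time in case (i) and #P-hard in case (ii).

*Proof.* On $n$ elements, the expansions realize exactly the local parameters that are multiples of $n^{-(k+1)}$. This gives (i). For (ii), enlarge the clone in lemma 3.2 so that $n$ is even and $n\ge c+2$. Then $M=n^{k+1}\geq cn^k+2$ is admissible in lemma 3.3. $\square$

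## 5. Treewidth

Over a clonable class, dependency chains of unbounded length always produce an obstruction. To see this, note that such a chain is a path that uses at most one alternative of each selector. It survives step 2 on suitable branches of *evaluate*. Without an obstruction, each call removes boundedly many nodes and the depth is bounded, so the length of the path is bounded.

Long recursions, such as those along a pedigree, can therefore be tractable for all local parameters only because their inputs are restricted. In this section we bound the treewidth of the ground network for each individual input.

We take $DG^\Phi_{\mathcal D}$ with chains as computation networks, as in [14, figure 10]. It arises from $C_{\mathcal D}$ as follows. For a combination node $v$ with arguments $u_1,\dots,u_m$, insert nodes $Y_1,\dots,Y_m$. The parents of $Y_i$ are $u_i$ and, if $i>1$, $Y_{i-1}$. The only parent of $v$ is $Y_m$. The enumeration of the arguments is left open in [14], and we are free to choose it.

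**Lemma 5.1.** If $C_{\mathcal D}$ has treewidth $w$, then the moral graph of $DG^\Phi_{\mathcal D}$ has treewidth at least $w$. For suitable enumerations, its treewidth is at most $4w+3$.

*Proof.* Contracting the chains gives $C_{\mathcal D}$, which proves the lower bound.

For the upper bound, take a tree decomposition of width $w$ and maximum degree three, with a separate leaf bag $\{u,v\}$ for each tree edge $uv$ of the circuit. Add the three arguments of each convex node to all bags that originally contain it.

For a combination node $v$, walk once around the subtree of bags that originally contain $v$. Enumerate its arguments in the order in which their leaves are met. Add $Y_i$ to the bags passed from the leaf of $u_i$ to the leaf of $u_{i+1}$, and add $Y_m$ to the last leaf.

Each original member of a bag causes at most three additions. Every node now shares a bag with all its parents, and occurs in a connected set of bags. $\square$

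For fixed $w$ the decomposition can be found in polynomial time [3]. So $\mathrm{Inf}(\Phi,\mathcal K)$ is polynomial whenever the circuits over $\mathcal K$ have bounded treewidth.

**Definition 5.2.** An *inversion* between $a,b\in D$ is a path $v_0,\dots,v_p$ with $p\ge1$ such that $a\in\lambda(v_i)$ exactly for $i<p$, and $b\in\lambda(v_i)$ exactly for $i>0$. The *inversion graph* $J_{\mathcal D}$ has vertex set $D$, and joins two elements if there is an inversion between them.

**Theorem 5.3.** For every $\mathcal D$, if $J_{\mathcal D}$ has treewidth at most $t$, then $C_{\mathcal D}$ has treewidth less than $\gamma\bigl((k+2)(k+t+1)\bigr)$.

*Proof.* A *fibre* of $a$ is a component of the set of nodes whose labels contain $a$. Suppose that a fibre $A$ of $a$ and a fibre $A'$ of $b$ intersect and neither contains the other. Take an edge from $A\setminus A'$ into $A\cap A'$, and continue along a path in $A'$ to the first node outside $A$. This is an inversion. Thus fibres of nonadjacent elements of $J_{\mathcal D}$ are nested or disjoint.

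Put $e=k+t+1$, and suppose that the treewidth of $C_{\mathcal D}$ is at least $\kappa=\gamma((k+2)e)$. By the theorem of Seymour and Thomas [19], one can then assign to every set of at most $\kappa$ nodes a component of its complement, such that supersets are assigned subsets. For $X\subseteq D$ with $|X|\le(k+2)e$, let $K(X)$ be the component assigned to $\{v\mid\lambda(v)\subseteq X\}$.

Choose the largest $s\le k$ for which there is a set $E$ with $|E|\le se$ and $|Z(K(E))|\ge s$. Fix such an $E$, and put $Z=Z(K(E))$. By maximality,
$$Z(K(X))=Z\qquad\text{whenever }X\supseteq E\text{ and }|X|\le(s+1)e.$$
Let $(T,(B_x)_{x\in T})$ be a tree decomposition of $J_{\mathcal D}$ of width at most $t$. Put $X_x=E\cup Z\cup B_x$ and $K_x=K(X_x)$. Then $Z(K_x)=Z$ for all $x$.

Every node and every edge of $K_x$ lies in a fibre of an element outside $X_x$, and this fibre is contained in $K_x$. Let $\mathcal A_x$ be the family of the inclusion-maximal sets among these fibres. It covers $K_x$, and its intersection graph is connected.

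For each member of $\mathcal A_x$, choose an element outside $X_x$ of which it is a fibre. By the first paragraph, the chosen elements form a nonempty connected set $R_x$ in $J_{\mathcal D}-B_x$. All bags that meet $R_x$ therefore lie in one component of $T-x$. Let $x$ point to its neighbour in this component.

Since $T$ has fewer edges than vertices, two neighbours $x,y$ point to each other. No bag meets both $R_x$ and $R_y$. So a member of $\mathcal A_x$ and a member of $\mathcal A_y$ are always nested or disjoint.

Both $K_x$ and $K_y$ contain $K(X_x\cup X_y)$. By symmetry we may therefore assume that $A'\subseteq A$ for some $A'\in\mathcal A_y$ and $A\in\mathcal A_x$. Any other member of $\mathcal A_y$ that meets $A'$ also meets $A$. It cannot contain $A$, because $A'$ is maximal, so it is contained in $A$. By connectedness, $K_y\subseteq A$.

The element chosen for $A$ thus lies in $Z(K_y)=Z\subseteq X_x$, contrary to its choice. $\square$

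**Corollary 5.4.** Over a clonable class, the ground circuits have bounded treewidth if and only if none of them contains an inversion. Otherwise the treewidth is $\Omega(|D|)$ on an infinite sequence of structures.

*Proof.* Without inversions, apply theorem 5.3 with $t=0$. Given an inversion between $a$ and $b$, lift it by all sections that give $a$ and $b$ arbitrary indices below $m$, and all other elements the index $0$. The lifts form a subdivision of $K_{m,m}$, which has treewidth $m$. $\square$

For an ordered structure, call two distinct elements *adjacent* if they occur together in a tuple of some relation other than $<$. Let $\mathcal O_t$ be the class of ordered structures for which this adjacency graph has treewidth at most $t$.

Call $\Phi$ *mixture-free* if no indicator occurs inside a *mean*, and in each convex combination at most one of $F_2,F_3$ contains an indicator. This allows products, negations and *noisy-or*, and hence all first-order conditions.

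**Theorem 5.5.** Let $\Phi$ be an RRBN with *noisy-or* and *mean* that is total on $\mathcal O$.

(i) Suppose that over $\mathcal O$ all inversions are between adjacent elements. Then $C_{\mathcal D}$ has treewidth $O((t+1)^k)$ for $\mathcal D\in\mathcal O_t$, and $\mathrm{Inf}(\Phi,\mathcal O_t)$ is in polynomial time for every $t$.

(ii) Otherwise, for some $t$, the treewidth of $C_{\mathcal D}$ is $\Omega(|D|)$ on an infinite sequence of structures in $\mathcal O_t$. If $\Phi$ is mixture-free, then $\mathrm{Inf}(\Phi,\mathcal O_t)$ is also #P-hard.

*Proof.* Part (i) follows from theorem 5.3 and lemma 5.1.

For (ii), take an inversion $W$ between nonadjacent elements $a,b$, and put $N=D\setminus\{a,b\}$. Restrict the clone $\mathcal D[m]$ described in section 2 to $N\times\{0\}$ and the copies of $a$ and $b$. These copies are pairwise nonadjacent, so the structure lies in $\mathcal O_{|N|}$. Its circuit contains the subdivision of $K_{m,m}$ from corollary 5.4.

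We next show that $W$ meets no complete subtree without indicators. Such a subtree, if its root is not an atom, is attached to the rest of the circuit by one edge. A path that meets it has an end in it, say $v_0$. The label of $v_1$ is larger than that of $v_0$, so $v_1$ is an argument of $v_0$. The path can then only continue downward, and it never loses $a$. This is a contradiction, and it applies in particular to the subtrees of all alternatives without indicators.

If $\Phi$ is mixture-free, $W$ therefore uses no alternative of a mean node, and at most one alternative of each convex node. So $(N,W)$ is an obstruction. The layouts of lemma 3.2 lie in the restricted clones, and lemma 3.3 applies. $\square$

For example, the recursive formula
$$F_{\mathtt x}(v)\equiv\textit{n-o}\{\!|\,0.7\,\mathtt x(w)\mid w;\ s(w,v)\wedge w<v\,|\!\}$$
falls under (i), because two elements occur in a common label only if they are adjacent.

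## 6. Decidability

Call $\mathcal K$ an *effective amalgamation class* if membership is decidable, it is closed under isomorphisms and substructures, and it has the amalgamation property. We use this property in the following form. If $h$ is an isomorphism between two substructures of $\mathcal D\in\mathcal K$, then there are $\mathcal D'\in\mathcal K$ and embeddings $f,g:\mathcal D\to\mathcal D'$ with $f=g\circ h$ on the domain of $h$.

All classes listed after definition 2.3 are of this kind. One glues two copies of $\mathcal D$ along $h$, adds no further tuples to the relations other than $<$, and extends the two orders to a common one.

**Theorem 6.1.** Let $\mathcal K$ be a clonable effective amalgamation class. Given $\Phi$, one can decide whether some circuit over $\mathcal K$ contains an obstruction, and whether one contains an inversion. One can also decide which case of theorem 5.5 holds.

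*Proof.* We first bound $|N|$. Given an obstruction $(N,W)$, let $K$ be the union of the blocks met by $W$. This set is connected and downward closed. A selector outside $K$ that lies above a node of $K$ has its label in $N$. Each of its alternatives with a node of $K$ below it is used by $W$.

By (O2), lemma 4.2 applies. It gives a tidy walk $W^*$ in $K$ with $Z(W^*)\subseteq N$ and $c_{W^*}(N)=N$. This walk is $L$-deep. By lemma 4.3, there is an obstruction with $|N|\le\beta(L)$.

Next we bound the length. Take a shortest such obstruction $v_0,\dots,v_p$ over $\mathcal K$, and put $E=N\cup\lambda(v_0)$. The *type* of a node $(o,\boldsymbol d)$ consists of $o$ and the atomic type of $\boldsymbol d$ over $E$. The number of types has a computable bound.

Suppose that $v_i$ and $v_j$ have the same type, with $i<j$. Amalgamation gives embeddings $f,g$ that agree on $E$ and satisfy $f(v_i)=g(v_j)$. Consider the shorter walk
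$$f(v_0),\dots,f(v_i),g(v_{j+1}),\dots,g(v_p)$$
with the set $f(N)$. It satisfies (O1), because $f$ and $g$ agree on $N\cup\lambda(v_0)$. It satisfies (O2), because they agree on all nodes with labels in $N$, which include the relevant selectors and their used alternatives. This contradicts minimality, so $p$ is bounded.

Restricting the structure to $N$ and the labels on the walk now bounds its size. An exhaustive search decides whether an obstruction exists.

Inversions are shortened in the same way, with $E=\{a,b\}$, and with loops erased afterwards. Over $\mathcal O$, the gluing described above keeps $a$ and $b$ nonadjacent. This proves the other two assertions. $\square$

These results do not extend to arbitrary classes of structures. A *time line* is a structure on $\{0,\dots,n-1\}$ with the successor relation $s$ and a unary relation $\mathit{zero}=\{0\}$. Let $\mathcal T$ be the class of time lines.

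**Theorem 6.2.** From a deterministic two-counter machine one can compute an RRBN $\Phi$ that is total on $\mathcal T$, has *noisy-or* as its only combination function, and has the following properties.

(i) If the machine does not halt from zero counters, then all circuits over $\mathcal T$ are forests, and $\mathrm{Inf}(\Phi,\mathcal T)$ is in polynomial time.

(ii) If it halts, then the circuits have unbounded treewidth, and $\mathrm{Inf}(\Phi,\mathcal T)$ is #P-hard.

Hence bounded treewidth over time lines is undecidable. So is polynomial-time inference, unless FP = #P.

*Proof.* Use unary relations $\mathtt u,\mathtt w$, and a relation $\mathtt c_q(a,b,t,x,y)$ for each state $q$. Here $t$ is the time and $x,y$ are the counters. Put
$$
F_{\mathtt w}(b)\equiv1/2,\qquad F_{\mathtt c_{\mathrm{halt}}}\equiv\mathtt w(b),\qquad
F_{\mathtt u}(a)\equiv\textit{n-o}\{\!|\,\mathtt c_{\mathrm{start}}(a,b,t,t,t)\mid b,t;\ \mathit{zero}(t)\,|\!\}.
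$$
For any other state $q$, let $F_{\mathtt c_q}$ be the *noisy-or*, over the one or two branches of its instruction, of
$$\textit{n-o}\{\!|\,\mathtt c_{q'}(a,b,t',x',y')\mid t',x',y';\ s(t,t')\wedge\chi(x,y,x',y')\,|\!\}.$$
The state $q'$ is the target of the branch, and $\chi$ expresses its test and its counter update.

Time increases along these dependencies, so $\Phi$ is total. The tree of each $\mathtt c$-atom contains at most one indicator node. Without the trees of the $\mathtt u$-atoms, the circuit is therefore a forest.

Suppose the machine does not halt. Then the chain of dependencies from $\mathtt c_{\mathrm{start}}(a,b,0,0,0)$ ends at a $\mathtt c$-atom with the same $a,b$. So these initial atoms lie in different components of the forest, and adding the trees of the $\mathtt u$-atoms creates no cycle. Lemma 5.1 gives (i).

Suppose it halts. On every sufficiently long time line, its computation gives a directed path from $\mathtt w(b)$ to $\mathtt u(a)$ for all $a,b$. These paths have a common pattern and form a subdivision of $K_{n,n}$. Their sinks are atoms, so there are no upper nodes. Suitable subfamilies are thus layouts of all bipartite graphs without isolated vertices that have at most $n$ vertices on each side. Lemma 3.3 gives (ii).

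Finally, the halting problem for two-counter machines is undecidable [17]. $\square$

## 7. Conclusion

The small syntax of RRBNs was designed to make a thorough mathematical analysis possible. For *noisy-or* and *mean*, with local parameters and over clonable classes, the analysis of exact inference is now complete. Either one simple conditioning algorithm runs in polynomial time, or inference is #P-hard. Inversions describe exactly when the compiled networks have bounded treewidth, and obstructions describe the larger class of tractable networks.

Three questions remain. Shared parameters can make a network with an obstruction tractable by symmetry, and our results do not classify such cases. On inputs of bounded treewidth we have classified the treewidth of all networks, but the complexity of inference only for mixture-free ones. Finally, the bound $L$ grows very quickly with $k$. We have not determined the best exponent of the running time, or the complexity of deciding whether an obstruction exists.
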